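# On MPC without terminal conditions for speed-limited dynamic robots: braking time and deadlocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Model Predictive Control (MPC) without terminal conditions for robots with bounded speed and acceleration that are free of potential forces and can always brake along their path. The configuration is confined to an arbitrary closed set. The stage cost is the sum of a configuration cost, a convex velocity cost and a compatible power of the acceleration. We give a threshold for the prediction horizon that does not depend on the kinematics, the obstacles or the configuration cost. Above it, MPC is recursively feasible on the whole viability kernel, the setpoint is stable, and the velocity tends to zero. Under a semicontinuity condition, the setpoint is asymptotically stable on the kernel *if and only if* there is no other configuration at which standing still is optimal. No controllability assumption is used. The threshold is the time shift plus the braking time plus a term that vanishes if acceleration is not penalized, and in that case it is sharp. The proof rests on a new Lyapunov function, the marginal cost of prediction time.

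## 1. Introduction

A robot with actuator dynamics cannot stop at once. Its momentum may carry it away from its target, or into states from which a collision is unavoidable. A common rule of thumb is therefore to let a predictive controller look ahead for at least the braking time.

The stability theory of MPC without terminal conditions asks for something different. It usually assumes *cost controllability*, a bound on the value functions by a multiple of the stage cost, and derives a horizon from this bound (Grimm et al., 2005; Reble and Allgöwer, 2012). State constraints are handled on sublevel sets of the value function (Boccia et al., 2014; Esterhuizen et al., 2021). For non-holonomic systems, quadratic costs create configurations at which standing still is optimal (Müller and Worthmann, 2017). We call these *deadlocks*. Tailored costs restore cost controllability (Worthmann et al., 2016; Coron et al., 2020; Rosenfelder et al., 2023). Krendelsberger et al. (2026) extend this design to a general class of dynamic models and obtain local stability for sufficiently long horizons.

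Other approaches modify the optimization problem. They introduce artificial steady states (Limon et al., 2008; Fagiano and Teel, 2013; Köhler et al., 2025) or reweight the horizon (Alamir, 2018; Perez et al., 2026).

Our starting point is Rußwurm et al. (2021), who treat a four-dimensional robot in front of a wall. They obtain a stabilizing horizon for each compact convex subset of the viability kernel by bounding the cost of a complete parking maneuver. They leave open the case of several walls, whether the horizon stays bounded over the kernel, and whether it can be shortened by using the kernel as the state constraint.

We show that for a class of speed-limited robots, described by (A1)–(A4) below, the rule of thumb is essentially a theorem. The horizon must exceed the time shift, plus the braking time, plus a term determined by the motion cost. Then every solution starting in the viability kernel slows down and approaches the deadlocks (in a limiting sense if the value function is discontinuous). Collisions and sustained oscillations are impossible, whatever the obstacles and the configuration cost. Stability is thereby reduced to a test at rest: does some motion cost less than standing still? With a speed limit, this gives answers to the three questions above, and it covers problems in which cost controllability fails.

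The closest argument known to us is in Coron et al. (2020, Remark 2(ii) of the arXiv version). It assumes that the average cost can be made smaller than the current stage cost from every state and over every time span. This fails when momentum forces the cost upwards. We also use two classical ideas: time scaling along a fixed path (Hollerbach, 1984; Bobrow et al., 1985), and cutting at a running minimum as in the rising sun lemma (Riesz, 1932).

Section 2 introduces the robots and the MPC scheme. Section 3 estimates the cost of braking along a path and characterizes the viability kernel. Section 4 proves the main theorem. Section 5 contains applications and lower bounds on the horizon, and Section 6 concludes.

## 2. Robot model and MPC scheme

Consider the system

$$
\dot q=G(q)v+H(q)w,\qquad \dot v=a+C(q,v), \tag{1}
$$

with state $x=(q,v)\in\mathbb R^n\times\mathbb R^m$ and input $u=(w,a)$. The velocities $v$ have inertia. The velocities $w$, such as steering rates, are set directly and may be absent.

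For $v\ne0$, let $a_\parallel=a^\top v/|v|$ and let $a_\perp$ be the component of $a$ orthogonal to $v$. For $v=0$, put $a_\perp=0$. The constraints are

$$
q\in Q,\quad |v|\le\bar v,\quad w\in W,\quad |a|\le\bar a,\quad |a_\perp|\le a_{\rm lat}, \tag{2}
$$

and the stage cost is

$$
\ell(x,u)=\psi(q)+r(v,w)+\beta|a|^p,\qquad \beta\ge0,\ p>1. \tag{3}
$$

**Assumptions**

- **(A1)** $G,H,C$ are locally Lipschitz, and $G,H$ grow at most linearly. Moreover, $v^\top C(q,v)=0$ and $C(q,\sigma v)=\sigma^2C(q,v)$ for $\sigma\ge0$.
- **(A2)** $Q$ is closed, $W$ is compact and convex, and both contain $0$. The bounds are finite, with $\bar v>0$ and $0\le a_{\rm lat}<\bar a$.
- **(A3)** $\psi:Q\to[0,\infty)$ is continuous, vanishes exactly at $0$ and has compact sublevel sets. The function $r$ is finite, convex and positive definite. For some $\alpha>0$, we have $r(v,w)\ge\alpha|v|^p$ whenever $|v|\le\bar v$ and $w\in W$.
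- **(A4)** $m=1$, or $p\le2$, or $\beta=0$.

The deceleration that is always available, and the *braking time*, are

$$
\bar b:=\sqrt{\bar a^2-a_{\rm lat}^2},\qquad \tau:=\bar v/\bar b .
$$

If $m=1$, the lateral constraint is void. We then take $a_{\rm lat}=0$, so that $\tau=\bar v/\bar a$. This case contains the robot of Rußwurm et al. (2021),

$$
\dot x_1=x_4\cos x_3,\quad \dot x_2=x_4\sin x_3,\quad \dot x_3=u_1,\quad \dot x_4=u_2, \tag{4}
$$

with $q=(x_1,x_2,x_3)\in\mathbb R^3$, $v=x_4$, $w=u_1$ and $a=u_2$. For (4) we always assume $0\in\operatorname{int}W$. Unlike that paper, we impose a speed limit and a symmetric bound on $u_2$.

The case $m=1$ also contains cars with trailers, controlled by acceleration and steering rate. For $m\ge2$, (1) is the form taken by a mechanical system with linear velocity constraints and no potential, actuated in all admissible directions and written in an orthonormal frame.

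A *trajectory* $\gamma$ is a solution of (1), together with its measurable input, that satisfies (2). Its restriction to $[0,t]$ is $\gamma^t$. Let $V_S(x)$ be the infimum of $\int_0^S\ell\,dt$ over all trajectories of duration $S$ from $x$, with $V_0=0$.

**Definition 1.** The *viability kernel* $\mathcal A$ is the set of states from which there is a trajectory of infinite duration.

**Algorithm 1 (MPC).** Given a time shift $\delta>0$, a horizon $T\ge\delta$ and $x^0\in\mathcal A$, repeat for $k=0,1,\dots$

1. Choose a trajectory $\gamma_k$ from $x^k$ that attains $V_T(x^k)$.
2. Apply its input on $[0,\delta)$, and let $x^{k+1}$ be the resulting state.

A minimizer exists whenever the problem is feasible. This follows from Filippov's existence theorem (Cesari, 1983), because the input sets are compact and convex with closed graph, (1) is affine in $u$, and $\ell$ is convex in $u$. All stability statements refer to every choice of minimizers.

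**Definition 2.** The *gain* at $q\in Q$ is $\Gamma_T(q):=T\psi(q)-V_T(q,0)\ge0$. We call $q$ a *deadlock* if $\Gamma_T(q)=0$. The set of *limiting deadlocks* is

$$
\mathcal D_T:=\{q\in Q\mid \Gamma_T(q_j)\to0\text{ for some sequence } q_j\to q\text{ in }Q\}.
$$

If $\Gamma_T$ is lower semicontinuous, then $\mathcal D_T$ is exactly the set of deadlocks.

## 3. Viability kernel and braking along a path

For $\mu\in\mathbb R$ and a trajectory $\gamma$ of duration $S$, define

$$
J_\mu(\gamma):=\int_0^S(\ell-\mu)\,dt,\qquad
P(t):=\int_t^S(\mu-\psi)\,ds,\qquad
K(t):=\int_t^S(r+\beta|a|^p)\,ds .
$$

Thus $\mu$ is a reward per unit of time, and $K$ is the remaining motion cost. We have

$$
J_\mu(\gamma^t)-J_\mu(\gamma)=P(t)-K(t). \tag{5}
$$

The next lemma traverses the path of $\gamma$ more slowly, so the shape of $Q$ plays no role. The essential point is that the ratio of the new speed to the old one is *monotone*.

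**Lemma 1.** Let $\gamma$ have duration $S$, and let $t_0\in[0,S)$ and $b\in(0,\bar b]$. Put

$$
t_1:=t_0+\frac{|v(t_0)|}{b},\qquad X:=\beta b^{p-1}|v(t_0)|,\qquad D(t):=p\beta b^{p-1}\min\{|v(t)|,|v(t_0)|\}.
$$

There is a nonincreasing, right-continuous $\sigma:[0,S]\to[0,1]$, equal to $1$ for $t<t_0$ and to $0$ for $t\ge t_1$, such that

$$
\sigma(t)|v(t)|\le\big(|v(t_0)|-b(t-t_0)\big)^+\qquad(t\ge t_0), \tag{6}
$$

and such that the following holds. For $c\in(0,1]$, let $\sigma_c:=\max\{\sigma,c\}$, and let $\xi$ be the nonnegative measure with $\xi([0,t])=1/\sigma_c(t)-1$. There is a trajectory $\tilde\gamma$ with the same initial state as $\gamma$, of duration $S+\int(S-t)\,d\xi$, with

$$
J_\mu(\tilde\gamma)\le J_\mu(\gamma)+\min\Big\{X,\int D\,d\xi\Big\}-\int P\,d\xi . \tag{7}
$$

The measure $\xi$ is supported in $[t_0,t_1]$. If $t_1<S$, every duration $S+\Delta$ with $\Delta\ge0$ is attained for some $c$, and the mass of $\xi$ then satisfies

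$$
|\xi|\ge\Delta/(S-t_0). \tag{8}
$$

*Proof.* If $v(t_0)=0$, let $\sigma$ jump from $1$ to $0$ at $t_0$. Otherwise solve

$$
\dot z=-2(za_\parallel+b)^+/|v|,\qquad z(t_0)=1,
$$

until $z$ or $v$ first vanishes, or up to $S$ if neither does. The right-hand side is locally Lipschitz in $z$ while $v\ne0$. Put $\sigma=\sqrt z$ during this phase, and $\sigma=0$ from the vanishing time on. By (A1), $\frac d{dt}|v|=a_\parallel$. During the phase we therefore have

$$
\sigma\dot\sigma|v|=-(\sigma^2a_\parallel+b)^+,\qquad
\sigma\frac d{dt}(\sigma|v|)=\min\{\sigma^2a_\parallel,-b\}\le-b. \tag{9}
$$

This gives (6) and shows that the phase ends by time $t_1$.

*Admissibility.* Introduce the new time $\tilde t=\int_0^t ds/\sigma_c$, and put $\tilde q=q$, $\tilde v=\sigma_cv$ and $\tilde w=\sigma_cw$. The velocity $\tilde v$ is continuous, because $\sigma_c$ can jump only at a zero of $v$. By (A1), these functions solve (1) in the new time with

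$$
\tilde a=\sigma_c^2a+\sigma_c\dot\sigma_cv .
$$

Let $E$ be the set where $\dot\sigma_c<0$. Outside $E$, we have $\tilde a=\sigma_c^2a$. On $E$, we have $\tilde a_\parallel=-b$ and $\tilde a_\perp=\sigma^2a_\perp$, so $|\tilde a|^2\le\bar b^2+a_{\rm lat}^2=\bar a^2$. Hence (2) holds.

*Cost.* By Fubini's theorem, the duration is as stated and

$$
\int_0^S(\psi-\mu)\frac{dt}{\sigma_c}=\int_0^S(\psi-\mu)\,dt-\int P\,d\xi .
$$

Convexity gives $r(\sigma_cv,\sigma_cw)/\sigma_c\le r(v,w)$, and clearly $|\sigma_c^2a|^p/\sigma_c\le|a|^p$. It remains to bound the additional acceleration cost on $E$ when $\beta>0$.

On $E$, put $y=\sigma^2a_\parallel>-b$ and $\varphi(\zeta)=(|\tilde a_\perp|^2+\zeta^2)^{p/2}$. By (A4), $|\varphi'(\zeta)|\le p|\zeta|^{p-1}$. Since $\varphi$ increases on $[0,\infty)$,

$$
|\tilde a|^p-|\sigma^2a|^p=\varphi(-b)-\varphi(y)\le\min\{b^p,\;pb^{p-1}(y+b)\}.
$$

By (9), the set $E$ occupies at most $|v(t_0)|/b$ units of new time. The first bound thus contributes at most $X$ to the cost. Also by (9), $(y+b)\,dt/\sigma=\sigma^2|v|\,d\xi$ on $E$, and $\sigma^2|v|\le\min\{|v|,|v(t_0)|\}$. The second bound thus contributes at most $\int D\,d\xi$. This proves (7).

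Finally, the duration $\int_0^Sdt/\sigma_c$ is continuous in $c$ and equals $S$ at $c=1$. If $t_1<S$, it tends to infinity as $c\to0$. Inequality (8) follows from $\Delta=\int(S-t)\,d\xi$. ∎

**Proposition 1.** A state $(q,v)$ belongs to $\mathcal A$ if and only if it admits a trajectory of duration $|v|/\bar b$. In that case it can be brought to rest within time $|v|/\bar b$.

*Proof.* Necessity is clear, and states at rest are viable. For $v\neq0$, carry out the construction above with $t_0=0$, $b=\bar b$ and $c=0$, up to the end of the braking phase. By (9), the new trajectory reaches rest at a point of $Q$ within $|v|/\bar b$ units of new time. It can remain there forever. ∎

**Remark 1.** Without the braking reserve $a_{\rm lat}<\bar a$, no such time bound exists. Take a planar point mass with $\bar v=\bar a=a_{\rm lat}=1$. Let it move with speed $1-\varepsilon t$ and $|a|=1$ for $0\le t\le1/(2\varepsilon)$, always turning left, and let $Q$ be the resulting spiral arc. In terms of arc length $s$ and curvature $\kappa$, the quantity $y=|v|^2$ obeys $dy/ds\ge-2\sqrt{1-\kappa^2y^2}$ along any trajectory, with equality for this motion. By comparison, no trajectory from the same state is slower. The state is therefore not viable, although it is feasible for time $1/(2\varepsilon)$.

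## 4. MPC: closed-loop stability

Let $\theta:=(\beta/\alpha)^{1/p}$, and define

$$
T_0:=\tau+C_p\,\theta,\qquad C_p:=c_p\big(6+2M(2+8^p)\big), \tag{10}
$$

where $c_p:=(2^{p+1}p)^{1/(p-1)}$ and $M:=(2p\,8^p)^{1/(p-1)}$. The number $T_0$ does not depend on $G$, $H$, $C$, $Q$, $W$ or $\psi$. For $\beta=0$ it is the braking time. The constant $C_p$ is large, about $10^6$ for $p=4$, and we have not tried to optimize it.

For $T>T_0$ and $x\in\mathcal A$, define the *marginal cost of prediction time*

$$
\Lambda(x):=\sup_{0\le S\le T_0}\frac{V_T(x)-V_S(x)}{T-S}.
$$

Since $V_0=0$ and $V_S\ge0$,

$$
\frac{V_T(x)}{T}\le\Lambda(x)\le\frac{V_T(x)}{T-T_0}. \tag{11}
$$

**Theorem 1.** Let (A1)–(A4) hold, and let $T>\delta+T_0$. Then Algorithm 1 has the following properties.

1. For every $x^0\in\mathcal A$, all optimization problems are feasible and the closed loop remains in $\mathcal A$.
2. $\Lambda(x^{k+1})\le\Lambda(x^k)$ for all $k$, and the origin is Lyapunov stable relative to $\mathcal A$.
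3. Every closed-loop solution is bounded. Moreover, $v(t)\to0$, the cost $\psi(q(t))$ converges, and $\operatorname{dist}(q(t),\mathcal D_T)\to0$.
4. If $\mathcal D_T=\{0\}$, the origin is asymptotically stable with domain of attraction $\mathcal A$. If $\Gamma_T$ is lower semicontinuous, this conclusion holds if and only if $0$ is the only deadlock.

Call $\gamma$ *$\mu$-minimal* if $J_\mu(\gamma^t)\ge J_\mu(\gamma)$ for all $t$. By (5), this means $P\ge K$. The main step shows that a sufficiently long $\mu$-minimal trajectory can be replaced by any longer duration at a price of at most $\mu$ per unit of added time. This holds even if the trajectory ends at full speed in front of a wall.

**Lemma 2.** Let $S>T_0$. There is $\eta>0$ with the following property. For every $\mu$, every $\mu$-minimal trajectory $\gamma$ of duration $S$ and every $\Delta\ge0$, there is a trajectory $\tilde\gamma$ of duration $S+\Delta$ from the same state with

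$$
J_\mu(\tilde\gamma)\le J_\mu(\gamma)-\eta\Delta\nu^p,\qquad \nu:=\min_{0\le t\le(S+T_0)/2}|v(t)| .
$$

*Proof.* Call a pair $(t_0,b)$ in Lemma 1 *profitable* if $t_1\le T_0$ and $P\ge2D$ on $[t_0,t_1]$. For such a pair, (7), (8) and $P\ge K$ give

$$
J_\mu(\tilde\gamma)-J_\mu(\gamma)\le-\frac12\int P\,d\xi\le-\frac{\Delta}{2S}K(T_0)\le-\frac{\alpha(S-T_0)}{4S}\Delta\nu^p .
$$

If $\beta=0$, the pair $(0,\bar b)$ is profitable, and the proof is complete.

Now suppose that $\beta>0$ and that no pair is profitable. For every pair with $t_1\le T_0$, there is then some $t\in[t_0,t_1]$ with

$$
K(t)\le P(t)<2p\beta b^{p-1}\min\{|v(t)|,|v(t_0)|\}. \tag{12}
$$

In particular, $v$ has no zero in $[0,T_0]$. We show that the speed decays geometrically, and that it then pays to brake early and discard the rest of $\gamma$.

*Step 1: the speed decays.* If $t+\theta\le S$, then

$$
K(t)\ge\beta\theta^{1-p}(|v(t)|/2)^p .
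$$

Indeed, if the speed stays above $|v(t)|/2$ on $[t,t+\theta]$, this follows from $r\ge\alpha|v|^p$ and $\alpha=\beta\theta^{-p}$. Otherwise $\int_t^{t+\theta}|a|\,ds\ge|v(t)|/2$, and it follows from Hölder's inequality.

Put $\Theta:=c_p\theta\ge\theta$. Combining the last estimate with (12) gives

$$
\min_{[t_0,t_1]}|v|<\Theta b\qquad\text{whenever } t_1\le T_0-\theta. \tag{13}
$$

The pair $(0,\bar b)$ yields a time $s_0\le\tau$ with $v_0:=|v(s_0)|<\Theta\bar b$. Let $v_j:=2^{-j}v_0$, let $s_{j+1}$ be the first time after $s_j$ at which $|v|=v_{j+1}$, and let $h_j:=s_{j+1}-s_j$.

Note that $T_0\ge\tau+11\Theta$. If $s_j\le\tau+8\Theta$, then (13), applied to the pair $(s_j,v_j/(2\Theta))$, shows that $s_{j+1}$ exists and $h_j\le2\Theta$.

*Step 2: choice of the braking interval.* Call $j$ *regular* if $h_j\ge v_j/\bar b$ and $h_{j+1}\le2h_j$. An irregular index satisfies $h_j\le v_j/\bar b+h_{j+1}/2$.

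Suppose that $s_j\le\tau+6\Theta$. Then $h_j$ and $h_{j+1}$ exist and are at most $2\Theta$. If $0,\dots,j$ are all irregular, summation gives

$$
\sum_{i\le j}h_i\le2\Theta+\frac12\sum_{i\le j}h_i+\Theta ,
$$

so $s_{j+1}\le\tau+6\Theta$ as well. If all indices were irregular, the $s_j$ would converge to a zero of $v$ in $[0,T_0]$. Hence there is a regular $j$ with $s_j\le\tau+6\Theta$.

Take $t_0=s_j$ and $b=v_j/h_j\le\bar b$. Then $t_1=s_{j+1}$ and $X=\beta v_j^ph_j^{1-p}$. Put $\kappa:=8^{-p}$. Hölder's inequality on $[s_{j+1},s_{j+2}]$ gives

$$
P(t)\ge K(t_1)\ge\beta(v_j/4)^p(2h_j)^{1-p}=2\kappa X\qquad(t_0\le t\le t_1). \tag{14}
$$

*Step 3: truncation.* Since $t_0+Mh_j\le T_0$, we may apply (12) to the pair $(t_0,b/M)$. It yields $t_2\in[t_0,t_0+2M\Theta]$ with

$$
P(t_2)<2pM^{1-p}X=\kappa X .
$$

By (14), $t_2>t_1$. By (5), $J_\mu(\gamma^{t_2})\le J_\mu(\gamma)+\kappa X$.

Apply Lemma 1 to $\gamma^{t_2}$ with the pair $(t_0,b)$, and stretch it to duration $S+\Delta$. For $\gamma^{t_2}$, the role of $P$ is played by $P-P(t_2)$, which is at least $\kappa X$ on $[t_0,t_1]$. Therefore

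$$
J_\mu(\tilde\gamma)-J_\mu(\gamma)\le\kappa X+X-\kappa X\,\frac{S+\Delta-t_2}{2M\Theta}\le-\frac{\kappa X\Delta}{2M\Theta},
$$

because $S-t_2\ge2M\Theta(1+1/\kappa)$ by (10). Since $X\ge\beta\nu^p(2\Theta)^{1-p}$, the lemma follows. ∎

*Proof of Theorem 1.* Write $q_k(t)$ and $v_k(t)$, $t\in[0,T]$, for the state along $\gamma_k$, and $\gamma_k^+$ for the part of $\gamma_k$ on $[\delta,T]$.

*Step 1: feasibility.* The problem is feasible at every point of $\mathcal A$. Since $\gamma_k^+$ has duration $T-\delta>\tau$, Proposition 1 gives $x^{k+1}\in\mathcal A$. The closed loop thus continues forever, which proves assertion 1.

*Step 2: monotonicity of $\Lambda$.* Put $\mu_k:=\Lambda(x^k)$. We claim that

$$
J_{\mu_k}(\gamma)\ge J_{\mu_k}(\gamma_k)\quad\text{for every trajectory $\gamma$ from $x^k$ of duration at most } T. \tag{15}
$$

To see this, cut $\gamma$ at a time $S$ that minimizes $t\mapsto J_{\mu_k}(\gamma^t)$. If $S\le T_0$, the definition of $\Lambda$ gives

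$$
J_{\mu_k}(\gamma^S)\ge V_S(x^k)-\mu_kS\ge V_T(x^k)-\mu_kT=J_{\mu_k}(\gamma_k).
$$

If $S>T_0$, then $\gamma^S$ is $\mu_k$-minimal. Lemma 2 replaces it by a trajectory of duration $T$ without increasing $J_{\mu_k}$, and (15) follows from the optimality of $\gamma_k$.

By (15), both $\gamma_k$ and $\gamma_k^+$ are $\mu_k$-minimal. Let $T_1:=(T+\delta+T_0)/2<T$. Lemma 2, applied to $\gamma_k^+$ with $\Delta=\delta$, gives

$$
g_k:=J_{\mu_k}(\gamma_k^+)-\big(V_T(x^{k+1})-\mu_kT\big)\ge\eta\delta\min_{[\delta,T_1]}|v_k|^p\ge0. \tag{16}
$$

Next, append to $\gamma_k^\delta$ any trajectory of duration $S\le T_0$ from $x^{k+1}$. Then (15) gives $V_S(x^{k+1})-\mu_kS\ge J_{\mu_k}(\gamma_k^+)$. Hence

$$
V_T(x^{k+1})-V_S(x^{k+1})\le\mu_k(T-S)-g_k .
$$

Dividing by $T-S$ and taking the supremum yields

$$
\mu_{k+1}\le\mu_k-g_k/T .
$$

Thus $\mu_k$ decreases to some $\mu_\infty\ge0$, and $g_k\to0$.

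*Step 3: boundedness and stability.* By (11),

$$
V_T(x^k)\le T\mu_0\le\frac{T}{T-T_0}V_T(x^0).
$$

Each $\gamma_k$ therefore contains a point with $\psi\le\mu_0$. By (A1)–(A3), all predicted states lie in a compact set, and they are uniformly Lipschitz in time.

If $x^0\to0$ in $\mathcal A$, the stop from Proposition 1 shows that $V_T(x^0)\to0$. Then $\int_0^T(\psi(q_k)+\alpha|v_k|^p)\,dt\to0$ uniformly in $k$. By the Lipschitz bound and positive definiteness, the predicted states tend to $0$ uniformly in $k$ and $t$. This proves assertion 2.

*Step 4: the predictions end near rest.* Fix $x^0$. Let $P_k$ and $K_k$ belong to $\gamma_k$ and $\mu_k$. Then $0\le K_k\le P_k$. Since $\psi\ge0$,

$$
P_k(t)\le P_k(t')+\mu_0(t'-t)\qquad(t\le t'). \tag{17}
$$

By (16), there are times $t_k^*\in[\delta,T_1]$ with $v_k(t_k^*)\to0$. For large $k$, apply Lemma 1 to $\gamma_k^+$, braking from $t_k^*$ with $b=\bar b$ and $\Delta=\delta$. The result is a trajectory of duration $T$ from $x^{k+1}$, so it lowers $J_{\mu_k}$ by at most $g_k$. By (7) and (8),

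$$
\frac\delta T\,\min\big\{P_k(t)\;\big|\; t_k^*\le t\le t_k^*+|v_k(t_k^*)|/\bar b\big\}\le g_k+\beta\bar b^{p-1}|v_k(t_k^*)|\to0 .
$$

With (17), we obtain $P_k(t_k^*)\to0$.

Now cut $\gamma_k$ at $t_k^*$ and apply Lemma 1 with $t_0=0$, any $b$, and any $c$ with $1/c-1\le(T-T_1)/T$. The new duration is at most $T$. Combining (15), (5) and (7) gives

$$
\int(P_k-D)\,d\xi\le(1+|\xi|)P_k(t_k^*)\le2P_k(t_k^*)\to0. \tag{18}
$$

*Step 5: the speed tends to zero.* Fix $\varepsilon>0$. Since the speed is $\bar a$-Lipschitz, there is $\omega>0$ such that $|v_k(\delta)|\ge\varepsilon$ implies $K_k(\delta)\ge2\omega$. Choose $b\in(0,\bar b]$ with $p\beta b^{p-1}\bar v\le\omega$. Then choose $c<1$, allowed in (18), with $c\ge1-b\delta/(2\bar v)$.

Suppose that

$$
|v_k(\delta)|\ge\varepsilon\quad\text{and}\quad|v_k(\delta)|>|v_k(0)|-b\delta/2 .
$$

Then (6) gives $\sigma(\delta)\le c$, so $\xi$ has mass $1/c-1$ and is supported in $[0,\delta]$. On this interval $P_k-D\ge\omega$. For large $k$, this contradicts (18). Hence, for large $k$,

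$$
|v_{k+1}(0)|\le\max\{\varepsilon,\;|v_k(0)|-b\delta/2\}.
$$

Since $\varepsilon$ was arbitrary, $v_k(0)\to0$.

Use (18) once more, now with $b=\bar b$ and a fixed allowed $c<1$. The support of $\xi$ shrinks to $\{0\}$, its mass is eventually $1/c-1$, and $D\to0$ uniformly. Together with (17), this gives

$$
0\le K_k(0)\le P_k(0)\to0. \tag{19}
$$

*Step 6: the limit set.* By (19) and the positive definiteness of $r$, the integral of $|v|+|w|$ along $\gamma_k$ tends to zero. Hence $v_k(t)\to0$ and $q_k(t)-q_k(0)\to0$, uniformly on $[0,T]$. It also follows from (19) that $\psi(q_k(t))\to\mu_\infty$ uniformly, and that

$$
V_T(x^k)=T\mu_k-P_k(0)+K_k(0)\to T\mu_\infty .
$$

By Proposition 1, $x^k$ can be steered in vanishing time to a state $(\hat q_k,0)$ with $\hat q_k-q_k(0)\to0$. Thus $V_T(x^k)\le V_T(\hat q_k,0)+o(1)$, and

$$
0\le\Gamma_T(\hat q_k)\le T\psi(\hat q_k)-V_T(x^k)+o(1)\to0 .
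$$

Every accumulation point of $q(t)$ therefore lies in $\mathcal D_T$. This proves assertion 3.

The sufficiency statements in assertion 4 follow from assertions 2 and 3. Conversely, a deadlock $q\ne0$ gives the constant closed-loop solution $(q,0)$. ∎

## 5. Deadlocks and the length of the horizon

We first record two properties of the gain. The first shows that lengthening the horizon never creates deadlocks. The second gives cases in which Theorem 1 is an equivalence.

**Proposition 2.**

(a) If $T'\ge T$, then $\Gamma_{T'}\ge(T'/T)\Gamma_T$. In particular, $\mathcal D_{T'}\subseteq\mathcal D_T$.

(b) $\Gamma_T$ is lower semicontinuous if $m=1$ and $Q=\mathbb R^n$. The same holds for the robot (4) with $Q=\Omega\times\mathbb R$, provided that near each of its points $\Omega$ is mapped by a smooth chart onto a closed convex cone near its vertex. This includes convex polygons and regions with smooth boundary, with any number of obstacles.

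*Proof.* (a) Traverse a minimizer from $(q,0)$ at the constant rate $T/T'$. The configuration cost is multiplied by $T'/T$, and the motion cost does not increase.

(b) We show that $V_T(\cdot,0)$ is upper semicontinuous. In the first case $C=0$, so a minimizing input remains admissible when $q$ is perturbed.

In the second case, let $q_j\to q^*$, with planar positions $y_j\to y^*$. There are smooth maps $\Phi_j$ with $\Phi_j(\Omega)\subseteq\Omega$ and $\Phi_j(y^*)=y_j$ that tend to the identity in $C^2$. Indeed, in the chart take $z\mapsto z+\chi(z)z_j$, where $z_j$ represents $y_j$ and $\chi\ge0$ is a cutoff function with $\chi(0)=1$.

Transform a minimizer from $(q^*,0)$ by

$$
\tilde y=\Phi_j(y),\qquad \Phi_j'(y)\,e(x_3)=\varrho\,e(\tilde x_3),\qquad\tilde x_4=\varrho x_4,
$$

where $e(x_3)=(\cos x_3,\sin x_3)^\top$, $\varrho$ is close to $1$, and $\tilde x_3$ is close to $x_3$. This gives solutions of (4) in $Q$ whose states and inputs converge uniformly to the original ones. Slowing them by constant factors tending to $1$ restores the bounds. An initial turn on the spot through a vanishing angle corrects the heading. The resulting costs on $[0,T]$ converge to $V_T(q^*,0)$. ∎

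Now consider the robot (4) with

$$
\ell=|x_1|^{d_1}+|x_2|^{d_2}+|x_3|^{d_3}+x_4^4+u_1^4+\beta u_2^4,\qquad d_i\ge2, \tag{20}
$$

so that $T_0=\bar v/\bar a+C_4\beta^{1/4}$. The cost of Rußwurm et al. (2021) has $d=(4,2,4)$ and $\beta=1$.

**Corollary 1.** Let $T>\delta+T_0$. For the speed-limited robot (4) with cost (20), the origin is asymptotically stable on the whole viability kernel in each of the following cases.

(a) $Q=I_1\times I_2\times\mathbb R$, where $I_1,I_2$ are nondegenerate closed intervals, possibly unbounded, that contain $0$. The setpoint may lie on a wall or in a corner.

(b) $Q=\{|x_3|\le\pi/2,\ x_2\ge L|\sin x_3|\}$ with $L>0$. This describes parking a rod of length $2L$ flush against a wall.

(c) $Q=\Omega\times\mathbb R$, where $\Omega$ is closed, star-shaped about $0$ and contains the disc of radius $\rho$ about $0$, and in addition $T\ge T_\rho$. Here $T_\rho$ depends only on $\rho$, the cost and the bounds on speed and inputs. In particular, one horizon serves all convex rooms that contain this disc.

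*Proof.* Let $q^*\ne0$. It suffices to find trajectories from $(q,0)$ whose costs, as $q\to q^*$ in $Q$, have upper limit below $T\psi(q^*)$.

We use turns on the spot and straight drives, each from rest to rest, with amplitude $\varepsilon$ and fixed duration $h<T/4$. Scaling a fixed input profile by a small $\varepsilon$ makes such a move satisfy the bounds, with motion cost $O(\varepsilon^4)$. In (a) and (b), there are three cases.

- If $x_3^*\ne0$, turn towards $x_3=0$. The gain is of order $\varepsilon$.
- If $x_3^*=0$ and $x_1^*\ne0$, first turn to $x_3=0$ in vanishing time. Then drive towards $x_1=0$. The gain is again of order $\varepsilon$.
- If $x_1^*=x_3^*=0$, first reach $x_1=x_3=0$ in vanishing time. Then turn by $\pm\varepsilon$, drive by $\pm\varepsilon$, turn back, and drive back to $x_1=0$. The signs can be chosen so that the robot stays in $Q$ and $|x_2|$ drops by $\varepsilon\sin\varepsilon$. In the limit $q\to q^*$, we have $\psi\le\psi(q^*)+2\varepsilon^2$ during these four moves. Afterwards $\psi\le\psi(q^*)-\kappa\varepsilon^2$, with $\kappa>0$ independent of $h$ and of small $\varepsilon$. Choose $h$ with $8h<\kappa(T-4h)$, and then $\varepsilon$ small.

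In (c), these moves work if $x_3^*\ne0$ or if the planar position satisfies $|y^*|<\rho$. Otherwise, align the robot with the line to the origin, drive the distance $\rho/2$ towards the origin, and turn to $x_3=0$. The duration, the motion cost and the angle cost of this maneuver are bounded independently of $q^*$ and $\Omega$.

The convex position cost $\psi_0(y)=|x_1|^{d_1}+|x_2|^{d_2}$ does not increase during the maneuver, and it drops by at least $\rho\psi_0(y)/(2|y|)$. This drop has a positive lower bound on $|y|\ge\rho/2$. The gain is therefore uniformly positive once $T$ is large enough. ∎

**Remark 2.** Cost controllability cannot yield Corollary 1. For $d=(2,2,2)$, we have $|x_2|^{1/2}|\dot x_2|\le|x_2|^{1/2}|x_3||x_4|\le\ell$. Hence $\sup_SV_S(0,x_2,0,0)$ is at least a constant times $|x_2|^{3/2}$, while the stage cost at rest is $x_2^2$. In case (b), $\dot x_2\ge-|x_4|x_2/L$. Convergence from $x_2>0$ then requires $\int_0^\infty|x_4|\,dt=\infty$, so no input achieves exponential convergence.

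Finally, the braking time cannot be removed from the threshold.

**Proposition 3.** Let $m=1$, and fix any bounds and any motion cost satisfying (A2) and (A3).

(a) If $\delta\le T<\delta+\tau$, there are $Q$, $\psi$ and $x^0\in\mathcal A$ for the robot (4) such that Algorithm 1 becomes infeasible. Thus the threshold in Theorem 1 is sharp for $\beta=0$.

(b) If $\delta\le T\le\tau/5$, there is a system satisfying (A1)–(A4) for which every feasible state is viable and $\mathcal D_T=\{0\}$, but some closed-loop solution keeps a speed of at least $\bar v/5$ at all sampling instants.

*Proof.* (a) Let $Q=\{x_1\le0,\ x_2=x_3=0\}$ and $\psi=Nx_1^2$. Choose

$$
0<\varepsilon\le\min\{\bar v\delta,\ \bar a(\tau+\delta-T)^2/2\},
$$

and start with $x_4=\bar v$ and $x_1=\varepsilon-\bar v\delta-\bar v^2/(2\bar a)$. This state is viable.

Driving at full speed until time $\delta$ and then braking fully is admissible on $[0,T]$. Let $t_b\in[\delta,T]$ be the latest admissible switching time, and let $x_1^*$ be the corresponding position. Every trajectory satisfies $x_1\le x_1^*$. This is clear on $[0,t_b]$. If $t_b<T$, then $x_1^*(T)=0$, and $x_1-x_1^*$ is convex on $[t_b,T]$ and nonpositive at both ends.

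For a minimizer, $N\int_0^T(x_1^*-x_1)^2dt$ is therefore at most the motion cost of $x_1^*$. Since $|\ddot x_1|\le\bar a$, the minimizers converge to $x_1^*$ in $C^1$ as $N\to\infty$. At time $\delta$, the limit has positive speed and satisfies $x_1+x_4^2/(2\bar a)=\varepsilon>0$. For large $N$, the successor state is thus not viable, and the algorithm cannot continue forever.

(b) Take a cart on a circular track of length $L$ through the origin, with arc length $s$ and dynamics $\dot s=v$, $\dot v=a$. Let $s_0=\bar vT/10$. Let $\psi$ rise linearly from $0$ on $[0,s_0]$ and fall back to $0$ with slope $-N$ on $[s_0,L]$. For large $N$ and $L$, a small downhill move shows that $\mathcal D_T=\{0\}$. Put $Z=[L-\bar vT,L+s_0]$, taken modulo $L$.

Consider a sampling instant with $s\notin Z$ and $v\ge\bar v/5\ge\bar aT$. All predictions then move forward on the falling part. Their cost is a constant, minus $N\int_0^Ts\,dt$, plus a bounded motion cost. As $N\to\infty$, the minimizers converge in $C^1$ to the fastest trajectory, uniformly in the state and in $L$. For large $N$, the next sampled speed is hence at least $\min\{v+\bar a\delta/2,\ 0.99\bar v\}$.

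For large $L$, a cart that has just left $Z$ with $v\ge\bar v/5$ therefore has $v\ge0.99\bar v$ at its next sampling instant in $Z$. It travels at most $2.1\bar vT$ before the first sampling instant beyond $Z$. Over this distance, $v^2$ drops by at most $4.2\bar a\bar vT\le0.84\bar v^2$, whatever the input. The cart leaves $Z$ with $v>\bar v/5$, and the argument repeats. ∎

In (b), replacing the state constraints by $\mathcal A$ changes nothing. Knowledge of the kernel thus secures feasibility, but a horizon that guarantees convergence for the whole class must still grow in proportion to the braking time.

## 6. Conclusion

For speed-limited robots satisfying (A1)–(A4), the prediction horizon has two separate tasks. It must exceed $\delta+T_0$, which depends only on the time shift, the braking time and the motion cost. It must also be long enough to exclude limiting deadlocks other than the setpoint. Together these give asymptotic stability on the whole viability kernel, without cost controllability. The second requirement is also necessary whenever the gain is lower semicontinuous.

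The threshold is sharp when acceleration is not penalized, whereas the best constant $C_p$ is unknown. The analysis assumes exact minimizers and measurable inputs. Zero-order-hold inputs, potential forces, and acceleration penalties with $p>2$ for $m\ge2$ are not covered.
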